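# Tight worst-case bounds on rearrangement-based dominance rules for the single machine weighted mean squared deviation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many job sequences of the single machine weighted mean squared deviation problem can survive dominance rules proved by rearrangement. Such a rule has order $k$ if it compares a sequence with those obtained by cutting it into at most $k$ pieces and reassembling them. The rules of Pereira and Vásquez have order 5. With $n$ jobs and lexicographic tie-breaking, the worst-case number of sequences that survive all rules of order $k$ is $\big(\Theta(n/(k+\ln n))\big)^n$, uniformly for $3\le k\le n$. For $3\le k=o(\ln n)$ it is $n!/((1+o(1))\ln n)^n$. Adjacent interchanges alone achieve the latter bound, which improves the known bound $n!/3^{n/3}$ for this problem. The lower bounds hold for tightly restricted, restricted and unrestricted instances, and use integers with polynomially many bits.

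*Keywords:* Scheduling; Single machine; Common due date; Dominance properties; Lower bounds

## 1. Introduction

An instance of the weighted mean squared deviation problem (WMSDP), or $1||\sum_j w_j(C_j-d)^2$, consists of a due date $d\ge0$ and $n$ jobs with lengths $p_j>0$ and weights $w_j>0$. Let $F(\sigma,s)=\sum_j w_j(C_j-d)^2$ be the cost of processing a sequence $\sigma$ from time $s$ without idle time, and let $F(\sigma)=\min_{s\ge0}F(\sigma,s)$.

Idle time between jobs never helps, and the best starting time of $\sigma$ is $\max\{0,d-\mu_\sigma\}$, where $\mu_\sigma$ is the weighted mean completion time for $s=0$ (Pereira & Vásquez, 2017, Properties 1 and 2). An instance is *tightly restricted* if this starting time is zero for all sequences, *unrestricted* if it is positive for all sequences, and *restricted* otherwise. The unrestricted case is the weighted completion time variance problem.

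Pereira and Vásquez (2017) prove local and global dominance properties for pairs of jobs and use them as cutting planes. One could try to strengthen these properties by involving more jobs, by moving whole blocks, or by using the exact data of the remaining jobs. We ask how much all such improvements together can achieve.

A *$k$-rearrangement* of $\sigma$ is obtained by cutting $\sigma$ into at most $k$ pieces and concatenating them in any order, each piece possibly reversed. We call $\sigma$

- *$k$-stable* if no $k$-rearrangement has a smaller cost $F$, or the same cost and a lexicographically smaller list of job indices;
- *strictly $k$-stable* if every $k$-rearrangement other than $\sigma$ has a larger cost.

A dominance rule has *order $k$* if it never discards a strictly $k$-stable sequence. Thus every sequence it discards has another $k$-rearrangement that is at least as good. The rule may read the whole instance and use unlimited computation. Discarding all sequences that are not $k$-stable is such a rule, and it keeps an optimal sequence. Let $\Gamma_k(n)$ be the maximum number of $k$-stable sequences in an instance with $n$ jobs.

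The adjacent interchange rule has order 3. The proofs of the global properties in Bansal, Dürr, Thang, and Vásquez (2017) and Pereira and Vásquez (2017) move one job or exchange two jobs, so these properties have order 5. So does the test for a local optimum under 2-exchanges. An argument that removes and reinserts $h$ jobs has order $3h+1$.

**Contributions of this work.** We prove that

$$\Gamma_k(n)=\left(\Theta\!\left(\frac{n}{k+\ln n}\right)\right)^{n}\qquad\text{for }3\le k\le n, \tag{1}$$

with absolute constants, and that

$$\Gamma_k(n)=\frac{n!}{\big((1+o(1))\ln n\big)^{n}}\qquad\text{for }3\le k=o(\ln n). \tag{2}$$

The lower bounds count strictly stable sequences, so they do not depend on the tie-breaking. They hold in each of the three instance classes, with integer data of polynomial bit length.

The upper bound in (2) needs only adjacent interchanges. In the worst case, therefore, all rules of order $o(\ln n)$ together gain at most a factor $2^{o(n)}$ over the simplest rule. By (1), a guarantee of $2^{O(n)}$ surviving sequences requires rules of order $\Omega(n)$.

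We add two related results. First, rules of order $o(n)$ can leave $2^{n-o(n)}$ states of the usual dynamic program over subsets. Second, for the particular rules of Pereira and Vásquez (2017), the count in (2) is already reached with $d=0$ and polynomially bounded data.

**Related work.** With equal weights it suffices to consider V-shaped sequences, which leaves at most $2^{n-1}$ candidates (Eilon & Chowdhury, 1977; Bagchi, Sullivan, & Chang, 1987). With arbitrary weights and a quadratic cost, the better order of two adjacent jobs depends on when they are processed, see Szwarc, Posner, and Liu (1988). Höhn and Jacobs (2012) and Bansal et al. (2017) derive global properties for increasing penalties, and report large reductions of the search effort on random instances.

The closest work is that of Jorquera-Bravo and Vásquez (2022). Working with more general penalty functions, and naming the WMSDP as an application, they show that local dominance reduces the search space from $n!$ to $n!/3^{n/3}$ sequences. For the WMSDP, we replace the constant $3^{1/3}$ by $(1-o(1))\ln n$ and show that this is best possible. We know of no earlier superexponential lower bound for this problem.

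Several of our tools are classical. Rearrangements are the sequencing analogue of the $k$-opt moves of Lin (1965). Lemma 1 uses the halving argument of Gusfield (1980) for parametric shortest paths. The pigeonhole step in Lemma 2 is modelled on the codes of Graham and Sloane (1980). Bins delimited by separator jobs are familiar from reductions from 3-Partition (Garey & Johnson, 1979). Here the separators must be held in place by their lengths and weights alone.

**Outline of the paper.** Section 2 proves the upper bounds and Section 3 constructs the instances for the lower bounds. Section 4 combines them, and Section 5 discusses the scope of the results.

## 2. Upper bounds

### 2.1. Local dominance

Associate with job $j$ the affine function

$$g_j(T)=\frac{p_j}{w_j}\big(2(T-d)-p_j\big).$$

Suppose that jobs $i$ and $j$ are adjacent and the later one finishes at time $T$. Expanding the squares gives

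$$\text{cost of the order }ij\;-\;\text{cost of the order }ji\;=\;w_iw_j\big(g_i(T)-g_j(T)\big). \tag{3}$$

The zero and the slope of $g_j$ determine $p_j$ and $w_j$. Hence two non-identical jobs satisfy $g_i(T)=g_j(T)$ for at most one $T$, at which we say that they *cross*. Identical jobs are regarded as never crossing.

A sequence is *locally dominant* if adjacent identical jobs appear in index order and, for some $s$, no adjacent interchange lowers $F(\cdot,s)$. For $k\ge3$, every $k$-stable sequence is locally dominant, with $s$ equal to its best starting time.

**Property 1.** *Every instance has at most $n!/(\ln n-O(\ln\ln n))^n$ locally dominant sequences.*

**Proof.** We encode a locally dominant sequence $\sigma$ by an unordered partition of the jobs and a small amount of further information. The encoding does not use the starting time.

Let $\sigma(l)$ be the job in position $l$ and $T_l$ its completion time. Let $<_T$ order the jobs by $g_j(T)$, with ties broken by index. On a set of jobs, this order is constant over any time interval in which no two of them cross. By (3), $\sigma(l-1)<_{T_l}\sigma(l)$ unless these two jobs cross at $T_l$.

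Call the run of positions $a,\dots,b$ *quiet* if $a=b$ or no two of its jobs cross in $[T_{a+1},T_b]$. A quiet run with $b>a$ is sorted by $<_{T_{a+1}}$. Repeatedly remove from $\sigma$ the shortest initial run that is not quiet, and call the removed runs *blocks*. The remainder is quiet or empty.

Consider a block $a,\dots,b$. Let $\theta$ be the earliest time in $[T_{a+1},T_b]$ at which two of its jobs cross, and choose such a pair as its *witness*. The run $a,\dots,b-1$ is quiet. No two of its jobs cross at $T_{a+1}$ or in $[T_{a+1},\theta)$, so it is sorted by $<_{\theta-\varepsilon}$ for all small $\varepsilon>0$. The witness determines $\theta$. Therefore the order of a block is determined by its job set, its witness and its last job. For a set of $t$ jobs there are at most $t\binom t2$ choices.

The times $\theta$ of successive blocks increase strictly, so the witnesses also determine the order of the blocks. The remainder is sorted by $<_T$ for some $T$ at which none of its pairs cross. Given its job set, it has at most $\binom n2+1\le n^2$ possible orders.

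By the exponential formula for set partitions (Flajolet & Sedgewick, 2009), the number of encodings is at most $n^2\,n!$ times the coefficient of $x^n$ in

$$\exp\Big(x+\sum_{t\ge2}t\binom t2\frac{x^t}{t!}\Big)=\exp\big(x+(x^2+x^3/2)e^x\big).$$

All coefficients are non-negative, so this coefficient is at most $x^{-n}$ times the value of the series at any $x>0$. For large $n$, take $x=\ln n-4\ln\ln n$. The value of the series is then $\exp(O(n/\ln n))=(1+O(1/\ln n))^n$, and the bound follows. □

### 2.2. Rearrangements with many pieces

For a set $B$ of jobs, let $\omega(B,s)$ be the lexicographically first among the cheapest orders of $B$ when it is processed from time $s$.

**Lemma 1.** *As a function of $s$, the order $\omega(B,s)$ takes at most $8^{|B|}$ values, each on an interval.*

**Proof.** The difference between the costs of two orders of $B$ is affine in $s$. Hence each order is selected on an interval, possibly empty or a single point.

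We use induction on $b=|B|$, the case $b=1$ being trivial. If $B'$ is the set of the first $\lfloor b/2\rfloor$ jobs of $\omega(B,s)$, then $\omega(B,s)$ is the concatenation of $\omega(B',s)$ and $\omega(B\setminus B',s+\sum_{j\in B'}p_j)$. For fixed $B'$ this pair takes at most $2\cdot8^{\lceil b/2\rceil}$ values, because the common refinement of two partitions of a line into intervals has no more parts than the two have together. There are at most $2^{b-1}$ choices of $B'$. Since $\lceil b/2\rceil\le 2b/3$ for $b\ge2$, the total is at most $2^b8^{2b/3}=8^b$. □

**Property 2.** *For $3\le k\le n$, we have $\Gamma_k(n)\le(64n/k)^n$.*

**Proof.** Divide the positions into $u=\lceil n/(k-2)\rceil\le4n/k$ windows of at most $k-2$ consecutive positions. Reordering one window is a $k$-rearrangement. Thus, when a $k$-stable sequence is processed from its best starting time $s$, every window is in the order prescribed by $\omega$.

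There are at most $u^n$ assignments of jobs to windows. For a fixed assignment, each window starts at $s$ plus a constant. By Lemma 1, at most $u8^{k-2}$ sequences arise as $s$ varies. The total is at most $u^n\cdot n8^n\le(64n/k)^n$. □

## 3. Lower bounds

The construction distributes short jobs, called *items*, among $m$ bins, with a long *separator* between consecutive bins. Each separator has a preferred position. We choose the item lengths so that many distributions put every separator close to its preferred position, while any rearrangement that changes the bins moves a decisive separator much further away.

Write $[a:b]=\{a,\dots,b\}$. In Sections 3.1 and 3.2, fix integers $k\ge3$, $m\ge2$ and $n\ge km$, and put $r=\lfloor n/m\rfloor\ge k$. The number $N$ of items is $n-m$ or $n-m-2$, depending on the instance class. In both cases $m\le N\le mr$. Fix bin sizes $r_1,\dots,r_m\in[1:r]$ that sum to $N$ and differ by at most one. The balanced multinomial coefficient is the largest one, so

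$$\frac{N!}{r_1!\cdots r_m!}\;\ge\; m^N\Big/\binom{N+m-1}{m-1}. \tag{4}$$

### 3.1. Selection of the item lengths

The bins occupy the positions $[1:N]$ consecutively. Boundary $i\in[1:m-1]$ lies between bins $i$ and $i+1$. Its *level* $\nu(i)$ is the exponent of the largest power of 2 dividing $i$. Its *scope* consists of the positions in the bins $t$ with $i-2^{\nu(i)}<t\le i+2^{\nu(i)}$. Scopes of the same level $\nu$ are disjoint, and each has at most $\ell_\nu=2^{\nu+1}r$ positions.

A *pattern* of $i$ is a subset of its scope whose indicator, read along the scope, changes value at most $k$ times. A boundary of level $\nu$ has at most

$$2\sum_{t\le k}\binom{\ell_\nu}{t}\le V_\nu:=2(e\ell_\nu/k)^k$$

patterns. Let $U_i$ be the pattern formed by the positions of the scope that lie before boundary $i$. Put

$$M=\max_i\big\lceil 12\,\ell_{\nu(i)}V_{\nu(i)}\big\rceil,\qquad \eta_\nu=\frac{M}{12\,\ell_\nu V_\nu}.$$

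The highest level satisfies $N\le\ell_\nu\le2n$, so $2N\le M\le n^{O(k)}$. For the levels that occur, $1\le\eta_\nu\le M$, and $\eta_\nu$ decreases with $\nu$.

A *layout* is a tuple $(A_1,\dots,A_m)$ of disjoint subsets of $[1:M]$ with $|A_t|=r_t$. Listing the bins one after another, each in increasing order, gives numbers $a_1,\dots,a_N$. Write $a(U)=\sum_{l\in U}a_l$, and let $L_i$ be the sum of the numbers in the first $i$ bins. The layout is *separated* if

$$|a(U)-a(U_i)|\ge\eta_{\nu(i)}\qquad\text{for every boundary $i$ and every pattern $U\ne U_i$ of $i$}. \tag{5}$$

**Lemma 2.** *There is a family $\mathcal F$ of at least $m^N\big(km/(11n)\big)^{4km}$ separated layouts with the same union $A$, such that for every $i$ the values of $L_i$ in any two members differ by less than $\eta_{\nu(i)}/4$.*

**Proof.** We first show that a uniformly random layout is separated with probability at least $2^{-m}$. Choose the bins in order, and assign each condition $(i,U)$ of (5) to the last bin that meets $U\triangle U_i$.

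Suppose that $A_1,\dots,A_{t-1}$ are fixed and $M_t$ integers remain available. Take a condition of level $\nu$ assigned to bin $t$. Some position $l$ of this bin has coefficient $\pm1$ in $a(U)-a(U_i)$. The set $A_t\setminus\{a_l\}$ determines all other terms of this difference. Given that set, at most $2\eta_\nu+1\le3\eta_\nu$ values of $a_l$ violate the condition. Since $M_t-r_t\ge M-N\ge M/2$, the probability of a violation is at most

$$3\eta_\nu\binom{M_t}{r_t-1}\Big/\binom{M_t}{r_t}=\frac{3\eta_\nu r_t}{M_t-r_t+1}\le\frac{6\eta_\nu r}{M}.$$

Bin $t$ lies in at most one scope per level. Hence some condition assigned to it fails with probability at most

$$\sum_\nu \frac{6\eta_\nu rV_\nu}{M}=\sum_\nu2^{-\nu-2}\le\frac12.$$

This proves the claim. Every set of $N$ integers in $[1:M]$ is the union of exactly $N!/(r_1!\cdots r_m!)$ layouts, and $\binom{N+m-1}{m-1}\le\binom nm\le(2er)^m$. By averaging and (4), some set $A$ is the union of at least $m^N(4er)^{-m}$ separated layouts.

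Classify these layouts by the numbers $z_i=\lfloor4L_i/\eta_{\nu(i)}\rfloor$. To count the classes, fix the $z_i$ in order of decreasing level. If $i$ has level $\nu$, then $i'=i-2^\nu$ is zero or has a higher level. Thus $L_{i'}$ is already confined to an interval of length $\eta_\nu/4$, where $L_0=0$. Also $0\le L_i-L_{i'}\le\ell_\nu M/2$. So $z_i$ has at most

$$2\ell_\nu M/\eta_\nu+3=24\,\ell_\nu^2V_\nu+3\le V_\nu^3$$

possible values. Here we used $V_\nu\ge2e\ell_\nu$, which holds because $(e\ell/k)^k$ increases with $k$ for $k\le\ell$.

Put $Q=(4er/k)^k$. We have $V_\nu=2\cdot2^{\nu k}(2er/k)^k$ and $\sum_i\nu(i)\le m$, so there are at most $(2Q)^{3m}$ classes. The largest class has at least $m^N(32erQ^3)^{-m}$ members. Finally, $Q\ge4^k er\ge32er$ and $Q\le(11n/(km))^k$, which gives the stated size. □

### 3.2. The separators

We now define a set of $N+m-1$ jobs, the *core*. For each $a\in A$ it contains an item of length $a$ and weight $a$. Set

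$$R=17nM^2,\qquad x_0=1,\qquad x_i=x_{i-1}+4^{\nu(i)},\qquad q_i=R^{x_i}.$$

Let $L_i^0$ be the values of $L_i$ in one fixed member of $\mathcal F$, and put

$$\tau_i=q_0+\dots+q_{i-1}+L_i^0,\qquad \beta_i=\frac{q_i^2}{2\tau_i}.$$

Separator $i\in[1:m-1]$ has length $q_i$ and weight $q_i+\beta_i$.

The core will be processed before the due date, and we list it backwards in time. For an order $\pi$ of the core, define

$$E_j(\pi)=q_0+\sum_{h\text{ before }j\text{ in }\pi}p_h,\qquad G(\pi)=\sum_jw_jE_j(\pi)^2.$$

Thus $E_j$ will be the earliness of job $j$. The terms

$$p_jE_j^2+p_j^2E_j+\frac{p_j^3}{3}=\frac{(E_j+p_j)^3-E_j^3}{3}$$

telescope along $\pi$, so $\sum_j(p_jE_j^2+p_j^2E_j)$ does not depend on $\pi$. Using $q_i^2=2\beta_i\tau_i$ and completing the squares, we obtain for every order $\pi$

$$G(\pi)=\text{constant}+\sum_{\text{separators }i}\beta_i\big(E_i(\pi)-\tau_i\big)^2-\sum_{\text{items }j}p_j^2E_j(\pi). \tag{6}$$

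We need three estimates. Since $\sum_{a\in A}a\le R$, induction on $i\ge0$ gives

$$q_0+\dots+q_i+\sum_{a\in A}a\le2q_i. \tag{7}$$

In particular $q_{i-1}\le\tau_i\le2q_{i-1}$. With $y_i=2x_i-x_{i-1}=x_i+4^{\nu(i)}$, it follows that

$$R^{y_i}/4\le\beta_i\le R^{y_i}. \tag{8}$$

Finally, for boundaries $h$ and $i$,

$$y_h\le y_i-1\qquad\text{whenever }0<|h-i|<2^{\nu(i)}. \tag{9}$$

To see (9), put $\nu=\nu(i)$ and note that $\nu(h)=\nu(|h-i|)<\nu$. This settles the case $h<i$. For $h>i$,

$$y_h-x_i\le\sum_{l=1}^{2^\nu-1}4^{\nu(l)}+4^{\nu-1}=2^{\nu-1}(2^\nu-1)+4^{\nu-1}<4^\nu.$$

The same summation shows that $x_{m-1}\le2m^2$.

The *canonical order* of a layout consists of $A_1$, separator 1, $A_2$, separator 2, and so on up to $A_m$, with each bin in increasing order of length. For the canonical order $\pi$ of any member of $\mathcal F$, Lemma 2 gives

$$|E_i(\pi)-\tau_i|<\eta_{\nu(i)}/4. \tag{10}$$

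**Lemma 3.** *Let $\pi$ be the canonical order of a member of $\mathcal F$. Every $k$-rearrangement $\pi'\ne\pi$ of $\pi$ satisfies $G(\pi')>G(\pi)$.*

**Proof.** Call a separator *fixed* if it has the same set of predecessors in $\pi$ and $\pi'$. The terms of (6) belonging to fixed separators do not change. These separators cut both orders into segments, and corresponding segments contain the same jobs. It suffices to show that every segment whose order changes contributes strictly more to (6) in $\pi'$ than in $\pi$.

A segment without separators is a single bin. For adjacent items of lengths $a<b$, the order $ab$ contributes $ab(b-a)$ less than the order $ba$. Hence the increasing order is the unique best order of the bin.

Now take a segment whose separators form a non-empty set $I=[u:v]$. None of them is fixed. Let $i\in I$ have the highest level, and put $\nu=\nu(i)$. The numbers $i\pm2^\nu$ are divisible by $2^{\nu+1}$, so they do not lie in $I$. Hence $|h-i|<2^\nu$ for all $h\in I$, and the bins $u,\dots,v+1$ of the segment lie in the scope of $i$.

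We claim that

$$|E_i(\pi')-E_i(\pi)|\ge\eta_\nu. \tag{11}$$

Suppose first that the sets of separators preceding $i$ differ in the two orders. Let $h$ be the largest separator in their symmetric difference. By (7), the left-hand side of (11) is at least $q_h-2q_{h-1}\ge R\ge\eta_\nu$.

Otherwise the two predecessor sets of $i$ differ only in items of the segment. Read along $\pi$ the indicator of preceding $i$ in $\pi'$. It is constant on each piece of the rearrangement, except for at most one change in the piece containing $i$. So it changes at most $k$ times, and the positions of the scope whose items precede $i$ in $\pi'$ form a pattern $U$. We have $U\ne U_i$ because $i$ is not fixed. Now $E_i(\pi')-E_i(\pi)=a(U)-a(U_i)$, and (5) proves (11).

By (8), (10) and (11), the term of separator $i$ in (6) increases by at least

$$\beta_i\Big(\frac9{16}-\frac1{16}\Big)\eta_\nu^2\ge\frac{R^{y_i}}8.$$

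The term of any other separator $h\in I$ is non-negative in $\pi'$. By (8)–(10), it therefore decreases by at most $M^2R^{y_i-1}$.

An item $j$ of the segment has $E_j(\pi')\le2q_v\le2R^{y_i-1}$, by (7) and $x_v<y_v\le y_i$. Its term decreases by at most $2M^2R^{y_i-1}$.

The contribution of the segment thus increases by at least

$$R^{y_i-1}\Big(\frac R8-(m+2N)M^2\Big)\ge R^{y_i-1}\Big(\frac R8-2nM^2\Big)>0.\qquad\square$$

### 3.3. The three instance classes

Multiply all weights of the core by $2\tau_1\cdots\tau_{m-1}$. They become positive integers, and Lemma 3 remains true.

The next lemma applies to any non-empty core with positive integer lengths, weights and offset $q_0$. Let $W$ be its total weight, let $D$ be $q_0$ plus its total length, and let $\bar\pi$ denote the reverse of $\pi$. Note that $G(\pi)\le WD^2$.

**Lemma 4.** *One job can be added to the core to give a tightly restricted instance, and three jobs can be added to give a restricted or an unrestricted instance. In each case the new data are integers bounded by a polynomial in $W$ and $D$, and there are* standard *sequences $\sigma_\pi$, consisting of $\bar\pi$ with the new jobs in fixed positions, such that:*

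1. *every non-standard sequence costs more than every standard sequence;*
2. *$G(\pi)<G(\pi')$ implies $F(\sigma_\pi)<F(\sigma_{\pi'})$.*

**Proof.** For the tightly restricted case, put $d=D$ and add a job $Z$ of weight 1 and length $\Lambda=5(W+1)D$. Every sequence has $\mu_\sigma\ge\Lambda/(W+1)>d$, so it starts at time 0. The standard sequence $\sigma_\pi=\bar\pi Z$ costs

$$G(\pi)+(\Lambda-q_0)^2\le1.04\,\Lambda^2.$$

If $Z$ is not last, two jobs finish at time $\Lambda$ or later, and the cost is at least $2(\Lambda-D)^2\ge1.62\,\Lambda^2$. Both assertions follow.

For the other cases, put $\Lambda=(W+2)D^2$ and $P=3\Lambda+D$. Add the following jobs, so that the total length becomes $P$:

- $Y$, of length $2\Lambda$ and weight 2;
- $Z$, of length $\Lambda$ and weight 1;
- $H$, of length $q_0$ and weight $(W+3)^2P^2+1$.

Let $\sigma_\pi=Y\bar\pi HZ$. The quantity $F_0(\sigma)=\sum_jw_j(C_j-C_H)^2$ is an integer that does not depend on the starting time, and

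$$F_0(\sigma_\pi)=G(\pi)+2D^2+\Lambda^2\le\Lambda^2+\Lambda.$$

A non-standard sequence falls into one of three cases.

- Job $Y$ is not first. Then either $Y$ or the first job finishes at distance at least $2\Lambda$ from $C_H$, so $F_0\ge4\Lambda^2$.
- Job $Y$ is first and $Z$ precedes $H$. Then $Y$ alone contributes at least $2\Lambda^2$.
- Job $Z$ and at least one other job follow $H$. Then the last job contributes at least $(\Lambda+1)^2$.

Hence both assertions hold with $F_0$ in place of $F$.

Let $\Delta=\sum_jw_j(C_j-C_H)$, so that $|\Delta|\le(W+3)P$. The minimum of $F(\sigma,s)$ over all real $s$ equals $F_0(\sigma)-\Delta^2/\sum_jw_j$. Therefore $F(\sigma)>F_0(\sigma)-1$ for every sequence. If $d\ge2\Lambda+D$, a standard sequence can be started so that $C_H=d$, which gives $F(\sigma_\pi)\le F_0(\sigma_\pi)$. Since $F_0$ is integral, both assertions carry over to $F$ for every such $d$.

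The choice $d=P$ gives an unrestricted instance, because $\mu_\sigma<P$ for all $\sigma$. Now let $d=2\Lambda+D+1$. For $s=0$ we have $|\mu_\sigma-C_H|=|\Delta|/\sum_jw_j<1$. Standard sequences then have $\mu_\sigma<d$, while sequences ending with $H$ have $\mu_\sigma>P-1\ge d$. This instance is restricted. □

**Property 3.** *Let $k\ge3$, $m\ge2$ and $n\ge km$. Each of the three classes contains an instance with $n$ jobs and integer data at most $n^{O(km^3)}$ that has at least*

$$m^{\,n-m-2}\left(\frac{km}{11n}\right)^{4km} \tag{12}$$

*strictly $k$-stable sequences.*

**Proof.** Take $N=n-m$ in the tightly restricted case and $N=n-m-2$ otherwise, and apply Lemma 4. The resulting instance has $n$ jobs. Its data are at most $R^{O(m^3)}$, and $R\le n^{O(k)}$.

Let $\pi$ be the canonical order of a member of $\mathcal F$, and let $\sigma'\ne\sigma_\pi$ be a $k$-rearrangement of $\sigma_\pi$. If $\sigma'$ is non-standard, it costs more than $\sigma_\pi$. If $\sigma'=\sigma_{\pi'}$, deleting the added jobs from the pieces shows that $\pi'$ is a $k$-rearrangement of $\pi$. Then $\sigma'$ costs more by Lemmas 3 and 4. So $\sigma_\pi$ is strictly $k$-stable, and Lemma 2 gives the count. □

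### 3.4. The known rules on instances with small data

A time-indexed formulation has polynomial size only if the lengths are polynomially bounded. Against the published rules, such lengths suffice. They do so even when all jobs are tardy, which is the case in which Pereira and Vásquez (2017) observe that their rules compare more pairs.

**Property 4.** *For all large $n$, there is an instance with $d=0$ and integer data of magnitude $O(n^{11})$ in which at least $n!/(\ln n+O(\ln\ln n))^n$ sequences satisfy all the dominance properties of Pereira and Vásquez (2017). Every adjacent interchange strictly increases the cost of each of these sequences.*

**Proof.** For $d=0$, the relevant global rules are Properties 8 and 9 of that paper, summarized in its Corollary 1. In terms of (3), they forbid a job $u$ to precede a job $v$ only if $g_v(T)\le g_u(T)$ for all $T\ge C_u+p_v$. It therefore suffices to find sequences with the following feature:

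(∗) If $u$ precedes $v$, then $g_u(T)<g_v(T)$ for some $T\ge C_u+p_v$. If they are adjacent, this holds for $T=C_u+p_v$.

Let $m=\lfloor n/\ln n\rfloor$, $N=n-m+1$, $K=n^5$ and $X=6nK$. Take bin sizes $r_1,\dots,r_m$ that sum to $N$ and differ by at most one. Item $j\in[1:N]$ has length $p_j=2K+j$ and weight $p_j(X-p_j)$. For $i\in[1:m-1]$, put $c_i=i+2(r_1+\dots+r_i)$, so that $3\le c_i\le2n$. Separator $i$ has length $K$ and weight

$$\Big\lfloor K(X-2K)\,\frac{2c_i+1}{2c_i}\Big\rfloor.$$

Distribute the items among the bins arbitrarily, subject to the bin sizes. Process bin 1, separator 1, bin 2, and so on, with each bin in decreasing order of length. All jobs finish before $X/2$, and separator $i$ finishes at $c_iK+O(n^2)$. We verify (∗) for each kind of pair.

*Two items.* We have $g_j(T)=1+(2T-X)/(X-p_j)$. If the longer item comes first, as it does when they are adjacent, take $T=C_u+p_v<X/2$. Otherwise take any $T>X/2$.

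*Two separators.* They have equal lengths and the earlier one is heavier, so $T=C_u+p_v$ works.

*An item and separator $i$.* At a time $T=zK+O(n^2)$ with $z\ge3$, both functions are positive. The function of the item divided by that of the separator equals

$$\frac{2c_i+1}{2c_i}\cdot\frac{2z-2}{2z-1}\,\big(1+O(n^{-3})\big).$$

The main factor is $1-1/(c_i(2c_i-1))$ for $z=c_i$, and $1+1/(c_i(2c_i+3))$ for $z=c_i+2$. Both differ from 1 by $\Omega(n^{-2})$. If the item comes first, take $T=C_v$, which corresponds to $z=c_i$. If the separator comes first, take $T=C_u+p_v$, which corresponds to $z=c_i+2$.

By (4), there are at least $m^{n-m+1}/\binom n{m-1}$ distributions. The logarithm of this number is $n\big(\ln n-\ln\ln n-1+O(\ln\ln n/\ln n)\big)$, and Stirling's formula gives the claim. □

## 4. Size of the remaining search space

We can now combine the upper and lower bounds.

**Corollary 1** (the number of stable sequences)**.**

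1. *There are absolute constants $c,C>0$ such that, for $n\ge4$ and $3\le k\le n$,*
$$\Big(\frac{cn}{k+\ln n}\Big)^n\le\Gamma_k(n)\le\Big(\frac{Cn}{k+\ln n}\Big)^n.$$
2. *If $3\le k=o(\ln n)$, then $\Gamma_k(n)=n!/\big((1+o(1))\ln n\big)^n$.*

*In each of the three instance classes, both lower bounds are attained by strictly $k$-stable sequences of an instance whose data are integers with $O(n^3\log n)$ bits.*

**Proof.** The upper bound in part 2 is Property 1. For part 1, use Property 1 if $k\le\ln n$ and Property 2 otherwise.

For the lower bounds, put $\xi=km/n$. The logarithm of (12), divided by $n$, is

$$\ln m-\frac{(m+2)\ln m}{n}-4\xi\ln\frac{11}{\xi}. \tag{13}$$

For part 2, take $m=\lfloor n/\ln n\rfloor$. Then $\xi\to0$, and (13) equals $\ln n-\ln\ln n-1+o(1)$. Since $\frac1n\ln n!=\ln n-1+o(1)$, this is the claim.

For part 1, take $m=\lfloor n/(k+\ln n)\rfloor$. If $m\ge2$, then $\xi\le1$ and $(m+2)\ln m\le2n$, so (13) is at least $\ln m-2-4\ln11$.

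If $m\le1$, one strictly stable sequence suffices, since we may take $c\le1/2$. Use a core without separators, with $q_0=1$ and items of lengths $1,2,3,\dots$. By (6), the increasing order is its unique best order. Lemma 4 then gives an instance in each class with a unique optimal sequence.

The bit length follows from Property 3 and $km\le n$. □

Some exact methods work with sets of jobs, as does the A* algorithm of Bansal et al. (2017). Their search graph has one state for each of the $2^n$ sets that may form an initial part of the sequence. Dominance rules of order $k$ cannot remove a state through which a strictly $k$-stable sequence passes.

**Corollary 2.** *The following statements hold in each of the three instance classes.*

1. *If $3\le k=o(n)$, there are instances in which $2^{n-o(n)}$ different sets form initial parts of strictly $k$-stable sequences. For fixed $k$, their data are polynomially bounded integers.*
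2. *For every fixed $k\ge3$ and $\gamma>1$, and all large $n$, there are instances with more than $\gamma^n$ strictly $k$-stable sequences and polynomially bounded integer data. The degree of the polynomial depends on $k$ and $\gamma$.*

**Proof.** For part 1, apply Property 3 with $m=2$. The bound (12) becomes $2^{n-o(n)}$. Different layouts of $A$ have different sets $A_2$, and the standard sequence begins with $A_2$, or with $Y$ followed by $A_2$.

For part 2, fix an integer $m>\gamma$. The bound (12) is then $m^n/n^{O(1)}$. □

## 5. Conclusions

We have determined the worst-case number of WMSDP sequences that survive all dominance rules of order $k$. The answer is tight within a factor $2^{O(n)}$ for all $3\le k\le n$, and within a factor $2^{o(n)}$ for $k=o(\ln n)$. Local dominance removes superexponentially more sequences than was previously known. Refinements of bounded order can improve its worst case only by a subexponential factor. For $k\ge\ln n$, optimizing disjoint windows of $k-2$ consecutive jobs is already best possible, up to a factor $2^{O(n)}$.

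These results concern pruning by dominance alone. They do not bound the number of nodes of a method that also prunes with linear programming bounds, and they are compatible with the large gains observed on random instances.

Two questions remain. Our instances against arbitrary rules of order $k$ use large numbers, and for polynomially bounded data we have only the weaker statement of Corollary 2. They also rely on early jobs, so for $d=0$ our lower bound covers only the published rules.
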